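# ON GAY'S PERTURBATION THEOREM FOR LINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gay (1979) bounded the relative change in a nonzero least-squares solution when a matrix $A$ of full column rank is replaced by $A+E$. His bound contains no residual norm. It assumes that the projection of $E$ onto the column space of $A$ has norm below the least singular value of $A$. We give a short proof under the same hypotheses, using the normal equations and the triangle and Cauchy–Schwarz inequalities. The argument yields a bound that is term by term at most Gay's.

AMS (MOS) Subject Classifications: 15A09, 65F20, 65F35

Key Words: Least squares, perturbation bound, normal equations, large residuals

## SIGNIFICANCE AND EXPLANATION

Newton steps for robust, logistic, and Poisson regression can often be computed by weighted least squares. A tiny weight may make the residual of the least-squares problem enormous, so that the usual error bounds say little. Gay's theorem was designed for this situation. We show that it comes from one elementary inequality, substituted once into itself.

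## 1. Introduction

The sensitivity of a least-squares problem is measured by comparing

$$x=A^\dagger b \qquad\text{with}\qquad y=B^\dagger b,\qquad B=A+E,$$

where $A,E\in\mathbb C^{n\times p}$, $A$ has rank $p$, and $b\in\mathbb C^n$. We write $\dagger$ for the pseudoinverse, $H$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. Let $P_A=AA^\dagger$, $\kappa=\|A\|\,\|A^\dagger\|$, and

$$\beta=\|A^\dagger\|\,\|E\|,\qquad \beta_1=\|A^\dagger\|\,\|P_AE\|,\qquad \gamma=\frac{4\beta_1^2+\beta^2+2\beta_1\beta^2}{(1-\beta_1)^2}. \tag{1.1}$$

In this notation, Theorem B.3 of [Gay79] states that if $\beta_1<1$ and $x\ne0$, then

$$\frac{\|y-x\|}{\|x\|}\le\frac{\beta_1+\kappa\beta}{1-\beta_1}+\frac{\kappa^2}{\|A\|\,\|P_Ab\|}\left[\frac{1+\beta_1}{1-\beta_1}\|E^Hb\|+\frac{2\beta\beta_1+(1+\beta)\gamma}{1-\beta_1}\|B^Hb\|\right]. \tag{1.2}$$

No restriction is placed on $\beta$. Under the same hypotheses we shall prove

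$$\frac{\|y-x\|}{\|x\|}\le(1+\kappa)\beta_1+\frac{\kappa^2}{\|A\|\,\|P_Ab\|}\Big[(1+2\beta_1)\|E^Hb\|+\gamma\|B^Hb\|\Big], \tag{1.3}$$

which implies (1.2) term by term.

Gay's proof of (1.2) is the only one we know of. It passes to a QR factorization, expands an inverse Gram matrix with a second-order remainder, and uses the expansion to compare the projectors $P_B$ and $P_A$. It then applies two results of Stewart [Ste69]. We need none of these steps. We do retain Gay's opening observation that $\|Bv\|$ can be bounded below by projecting onto the column space of $A$.

Short proofs are known for other least-squares bounds. The first-order theory goes back to Golub and Wilkinson [GolW66]. When $B$ has rank $p$, Wedin's decomposition [Wed73] gives $y-x=(B^HB)^{-1}E^Hr-B^\dagger Ex$ with $r=b-Ax$, and hence

$$\|y-x\|\le\|B^\dagger\|^2\,\|E^Hr\|+\|B^\dagger\|\,\|Ex\|. \tag{1.4}$$

This suffices for order-of-magnitude estimates when $\beta_1$ is bounded away from 1, but it can be weaker than (1.2).

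Our starting point is the standard device of subtracting the normal equations while keeping $A^HA$ on the left. For recent bounds of this kind, see Ipsen [Ips25, Lemma A.1] and Garrison and Ipsen [GarI26, Lemma 1.2 and (5.7)]. Those bounds contain the residual norm $\|b-Ay\|$. What we add is to estimate $\|A(y-x)\|$ while keeping $\|y\|$ and $\|Ay\|$ separate, and then to reuse the estimate. The numerator of Gay's $\gamma$ appears exactly in this second step.

In §2 we compare the bounds on two examples. The proof is in §3 and does not depend on them.

## 2. Examples

Our first example shows why (1.4) does not settle the matter. For $0<\eta<1$, let

$$A=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad E=\begin{pmatrix}-\eta&0\\0&0\\0&\eta\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\\-1/\eta\end{pmatrix}.$$

Here $\kappa=\|x\|=\|P_Ab\|=1$ and $\beta=\beta_1=\eta$. Also $\|E^Hb\|=\|E^Hr\|=1$, $B^Hb=0$, and $\|B^\dagger\|=(1-\eta)^{-1}$. Thus $y=0$ and the error is 1.

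The right side of (1.4) is at least $(1-\eta)^{-2}$. For $\eta>2/3$ this exceeds the right side of (1.2), which is $(1+3\eta)/(1-\eta)$. The right side of (1.3) is $1+4\eta$.

Our second example concerns the growth of the bounds as $\beta_1\to1$. For $0<\eta<1$, let

$$A=\begin{pmatrix}1\\0\end{pmatrix},\qquad E=\begin{pmatrix}-\eta\\1-\eta\end{pmatrix},\qquad b=\begin{pmatrix}1\\1/(1-\eta)\end{pmatrix}.$$

Now $\kappa=x=\|P_Ab\|=1$, $\beta_1=\eta$, and $\beta\le1$, while

$$E^Hb=1-\eta,\qquad B^Hb=2-\eta,\qquad y=\frac{2-\eta}{2(1-\eta)^2}.$$

As $\eta\to1$, the error and the bound (1.3) both have order $(1-\eta)^{-2}$, whereas (1.2) has order $(1-\eta)^{-3}$. In particular, the exponent 2 in the denominator of $\gamma$ cannot be lowered in (1.3).

## 3. Estimating $y-x$

It is convenient to scale the data so that $\|A^\dagger\|=1$. Then

$$\|A\|=\kappa,\qquad \|E\|=\beta,\qquad \|P_AE\|=\beta_1,\qquad \|v\|\le\|Av\|\quad\text{for all }v\in\mathbb C^p. \tag{3.1}$$

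**Lemma 3.1.** If $\|A^\dagger\|=1$ and $\beta_1<1$, then $B$ has rank $p$, and $u=y-x$ satisfies

$$\|Au\|\le\beta_1\big(\|x\|+\|Ax\|\big)+(1+2\beta_1)\|E^Hb\|+\gamma\|B^Hb\|. \tag{3.2}$$

**Proof:** For every $v$ we have $\|Bv\|\ge\|Av+P_AEv\|\ge(1-\beta_1)\|Av\|$, so $B$ has rank $p$. Since $B^HBy=B^Hb$,

$$(1-\beta_1)^2\|Ay\|^2\le\|By\|^2=y^HB^Hb\le\|Ay\|\,\|B^Hb\|. \tag{3.3}$$

Subtracting $A^HAx=A^Hb$ from $B^HBy=B^Hb$ gives

$$A^HAu=E^Hb-E^HAy-A^HEy-E^HEy.$$

In the two mixed terms, $E$ may be replaced by $P_AE$. Multiplication by $u^H$ therefore yields

$$\|Au\|^2\le\|u\|\,\|E^Hb\|+\beta_1\|u\|\,\|Ay\|+\beta_1\|Au\|\,\|y\|+\beta^2\|u\|\,\|y\|,$$

and so, by (3.1),

$$\|Au\|\le\|E^Hb\|+\beta_1\big(\|y\|+\|Ay\|\big)+\beta^2\|Ay\|. \tag{3.4}$$

We bound the quantity in parentheses by using $y=x+u$, then (3.4) itself and $\|y\|\le\|Ay\|$:

$$\begin{aligned}\|y\|+\|Ay\|&\le\|x\|+\|Ax\|+2\|Au\|\\&\le\|x\|+\|Ax\|+2\|E^Hb\|+(4\beta_1+2\beta^2)\|Ay\|.\end{aligned}$$

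Inserting this in (3.4) gives

$$\|Au\|\le\beta_1\big(\|x\|+\|Ax\|\big)+(1+2\beta_1)\|E^Hb\|+(4\beta_1^2+\beta^2+2\beta_1\beta^2)\|Ay\|.$$

By (3.3), the last term is at most $\gamma\|B^Hb\|$. ∎

It remains to divide by $\|x\|$.

**Theorem 3.2.** If $A$ has rank $p$, $\beta_1<1$, and $x\neq0$, then (1.3) and (1.2) hold.

**Proof:** Both inequalities are unchanged when $A$, $E$, and $b$ are multiplied by the same positive number, so we may assume $\|A^\dagger\|=1$. Then $\|u\|\le\|Au\|$ and $\|P_Ab\|=\|Ax\|\le\kappa\|x\|$. The latter gives $1/\|x\|\le\kappa^2/(\|A\|\,\|P_Ab\|)$, because $\|A\|=\kappa$. Dividing (3.2) by $\|x\|$ now proves (1.3).

Since $\beta_1\le\beta$ and $(1+2\beta_1)(1-\beta_1)\le1+\beta_1$, each of the three terms of (1.3) is at most the corresponding term of (1.2). ∎

The theorem also holds when $b$ is a matrix, as the statement in [Gay79] literally allows. Apply Lemma 3.1 to $bv$ and maximize over unit vectors $v$. This gives (3.2) in the spectral norm, and the proof of Theorem 3.2 is unchanged.

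Finally, suppose in Theorem 3.2 that $\beta_1\le1/2$. Then $\gamma\le24\beta^2$, and (1.3) gives

$$\frac{\|y-x\|}{\|x\|}\le2\kappa^2\left[\frac{\|E\|}{\|A\|}+\frac{\|E^Hb\|}{\|A\|\,\|P_Ab\|}\right]+24\left[\kappa^2\frac{\|E\|}{\|A\|}\right]^2\frac{\|B^Hb\|}{\|A\|\,\|P_Ab\|}.$$

This is estimate (A.8) of [Gay79], with explicit constants. It is the form used there in the roundoff analysis of the Gram–Schmidt process.
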